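# Learning Workflow Portfolios from an Imperfect Selector without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that runs several AI workflows on each task and lets an imperfect selector pick the answer must decide which workflows to run. Abdolmaleki, Jasin and Wang (2026) make this decision on labeled tasks. We ask how much of it can be made from the selector's own comparisons. In their Plackett–Luce model, a selector of strength $\lambda$ limits the gain from workflow variety to $\Delta=(\sqrt\lambda-1)/(\sqrt\lambda+1)$. We show that tuning a portfolio on win rates has a worst-case loss that tends to exactly $\Delta/4$ as the run size grows, and that no method that discards consistently outranked workflows does better. The loss can nevertheless be removed. We find, in closed form, the unique rule that turns the rank of one extra execution into an unbiased estimate of its effect on true portfolio accuracy. The rule rewards first place and penalizes second place most heavily. Its variance is bounded uniformly in the run size, and without the extra execution the best portfolio is not identified. It yields an $\varepsilon$-optimal portfolio of any given size from polynomially many unlabeled tasks. The strength $\lambda$ is also identified without labels. Only the run size requires labels: for fixed $\lambda$ and confidence level, $\Theta(\varepsilon^{-2})$ labeled tasks are necessary and sufficient, however large the pool.

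**Keywords:** agentic AI; workflow portfolios; label-free evaluation; Plackett–Luce model; scoring rules; identification

## 1. Introduction

Firms that automate ticket routing, claims handling or document review can often choose among many AI workflows, and these workflows fail on different cases. One response is to run several of them on each task and let a selector, usually another model, choose the answer. Abdolmaleki, Jasin and Wang (2026), henceforth AJW, formulate the resulting portfolio problem. They bound the value of variety in terms of selector strength and give algorithms for choosing the number and composition of executions.

Their algorithms start from a labeled development sample. Labels take expert time, and they age as the task mix changes. The selector's decisions, in contrast, accumulate during ordinary operation. It is tempting to tune the portfolio on them by giving more slots to whichever workflows the selector picks.

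The difficulty is that the selector is then grading its own choices. It picks some candidate on every task, and it ranks a set of wrong answers just as it ranks a set of correct ones. Yet portfolios are valuable because a correct answer matters more when the other candidates fail. A comparison indicates which candidate is better, but it appears to say nothing about how much that candidate was needed. We therefore ask: *How much of the portfolio problem can a firm solve from the selector's own comparisons, and for which decisions are labels indispensable?*

**Related literature.** Earlier work studies equilibria of win-rate games (Cai and Zheng 2026), the welfare lost by learning from comparisons (Gölz et al. 2025), and evaluation from several judges or repeated scores (Lee et al. 2026, Shah and Li 2026). Our firm has one judge, cannot redraw its errors, and sees only its ordering of the candidates. Section 2 gives a fuller comparison.

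**Our contributions.** First, we determine the cost of following win rates. A portfolio tuned this way is never less accurate than the best single workflow. As the run size grows, its worst-case shortfall from the best portfolio tends to one quarter of AJW's cap on the value of variety. The same shortfall applies to every method that drops a workflow when another outranks it against all opponents (Theorem 1).

Second, we show that the comparisons nonetheless determine the difference in true accuracy between any two portfolios of equal size. The firm adds one challenger to its $k$ executions and awards it points according to its rank. Exactly one choice of points makes the expected award equal the challenger's marginal contribution to accuracy. We give that choice explicitly (Theorem 2) and bound its variance uniformly in $k$ (Proposition 2). With only $k$ executions per task, no amount of data identifies the best portfolio (Theorem 3).

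Third, we determine how many labels the full problem needs. None are needed at a given run size. Choosing the run size takes a number of labels that depends on neither the pool nor the largest allowed size, and we prove a lower bound of the same order (Theorem 4). We also give an efficient online method (Theorem 5) and identify selector strength without labels (Proposition 3).

The practical lesson is that a selector can tell a firm which workflows to run, provided its rankings are scored correctly. Labels can be reserved for deciding how many executions to pay for.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes win rates, and Section 5 derives the exact rule. Section 6 applies it to optimization and calibration. Section 7 gives a numerical illustration, and Section 8 concludes. Proofs are collected in the appendix.

## 2. Related Literature

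*Workflow portfolios.* We take the portfolio objective, the selector model and the cap on the value of variety from AJW. Neoh et al. (2026) study ensemble selection from binary and pairwise feedback. To our knowledge, the question of recovering a portfolio's true accuracy after selection from the same selector's comparisons has not been studied.

*Win rates and distortion.* Cai and Zheng (2026) show that $k$ samples from a symmetric equilibrium of a $(k+1)$-player win-rate game beat any single rival with probability at least $k/(k+1)$. Our win-stable mixtures satisfy their equilibrium condition, with tasks in the role of users. Theorem 1 measures these equilibria by correctness. Raghavan (2024) studies how competition affects the diversity of generated outputs. Gölz et al. (2025) prove that, with heterogeneous Bradley–Terry utilities and one comparison per user, every rule loses welfare. They extend this bound to more comparisons under a Condorcet-type axiom, an approach that Theorem 1(ii) follows. Alipour and Goyal (2026) treat Plackett–Luce voting. In our setting quality is binary, and we show that this permits exact recovery of a nonlinear objective.

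*Evaluation without labels.* Methods descended from Dawid and Skene (1979) infer accuracy from agreement among several judges (Jaffe et al. 2015, Lee et al. 2026, Xu et al. 2026). Proposition 3 uses their method-of-moments approach with a single judge. Natarajan et al. (2013) obtain unbiased losses by inverting a known noise channel for individual labels. A ranking cannot be inverted in this way, because all-correct and all-wrong sets have the same ranking distribution. Shah and Li (2026) evaluate best-of-$N$ selection without bias from repeated independent numerical scores, with the judge's mean score as the target. They prove that one score beyond those used for selection is necessary, by a polynomial-degree argument in the tradition of Halmos (1946). Theorem 3 uses an argument of the same kind for executions and rankings.

*Marginal contributions.* Paying agents their marginal contributions is a standard way to align them with a system objective (Marden and Wierman 2013). Walder and Karkhanis (2025) and Parmas et al. (2026) estimate gradients of best-of-$k$ objectives from observed rewards. Here the rewards are unobserved, and our task is to implement the marginal contribution from noisy ranks.

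## 3. Model

We use the stochastic-execution model of AJW with their Plackett–Luce selector, and we evaluate portfolios on the task population.

### 3.1 Deployment setting

**Tasks and workflows.** A task $X$ is drawn from an unknown population. The pool contains $M$ workflows. Given $X$, each execution of workflow $g$ is correct with probability $a_g(X)$, independently of other executions, and has known cost $c_g\ge0$. A workflow is *deterministic* if $a_g(X)\in\{0,1\}$.

**Selector.** Execution $j$, with correctness indicator $Z_j$, has latent score $S_j=Z_j\log\lambda+\varepsilon_j$. The shocks $\varepsilon_j$ are independent standard Gumbel variables, and $\lambda>1$. Shown a set of executions, the selector returns the one with the highest score. If $r$ of $k$ candidates are correct, it returns a correct one with probability
$$
\psi_k(r)=h(r/k),\qquad h(p)=\frac{\lambda p}{1+(\lambda-1)p}. \tag{1}
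$$
The function $h$ is increasing and concave. Throughout,
$$
\theta=\lambda-1,\qquad \tau=\frac{\lambda+1}{\lambda-1},\qquad \Delta=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.
$$

**Portfolios.** A portfolio $\mathbf m$ runs workflow $g$ exactly $m_g$ times. Its size is $k(\mathbf m)=\sum_gm_g\le K$, and $k\mathbf e_g$ denotes $k$ executions of $g$. With $R$ the number of correct executions and $\gamma\ge0$ the price of compute, its accuracy and net value are
$$
J(\mathbf m)=\mathbb E\,\psi_{k(\mathbf m)}(R),\qquad \Pi(\mathbf m)=J(\mathbf m)-\gamma\sum_gc_gm_g .
$$
The empty portfolio has value zero. AJW show that no portfolio exceeds the accuracy of the best single execution by more than $\Delta$.

**Mixtures.** A mixture $q$ is a distribution on the pool from which $k$ slots are filled independently. Put $p_q(X)=\sum_gq_ga_g(X)$ and $\Psi_k(p)=\mathbb E\,\psi_k(\mathrm{Bin}(k,p))$. The mixture has accuracy $J_k(q)=\mathbb E\,\Psi_k(p_q)$ and net value $\Pi_k(q)=J_k(q)-\gamma k\sum_gc_gq_g$.

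### 3.2 Information available to the firm

A *label-free procedure* draws independent tasks and executes workflows on them, possibly adaptively. It observes only the order of the scores within each task, which it can obtain by calling the selector on subsets. It knows $\lambda$, except in Section 6.3. On a *labeled* task, the correctness of every execution is observed as well. Information in the text of tasks and answers is outside the model.

Each score is drawn once, as befits a deterministic selector. Asking the selector to compare the winners of two portfolios therefore just returns the winner of their union. It provides no independent check.

Our basic experiment ranks a *challenger*, execution $0$, against $k$ *incumbents*, executions $1,\dots,k$. Let $N$ be the number of incumbents ranked above the challenger. A *point rule* is a vector $(s_0,\dots,s_k)$, and the challenger receives $s_N$ points.

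## 4. Win Rates and the Value They Forgo

This section studies the policy of moving slots toward workflows that the selector prefers. We compare accuracies only, as is appropriate at a fixed size with equal costs.

**Definition 1 (Win stability and rank dominance).** A mixture $q$ is *win-stable* at size $k$ if a challenger from any workflow, facing $k$ incumbents drawn from $q$, has $\mathbb P(N=0)\le1/(k+1)$. Workflow $A$ *rank-dominates* workflow $B$ if, for every $n\ge1$, every list of $n$ incumbents from the pool and every $0\le j<n$, the probability $\mathbb P(N\le j)$ is strictly larger for a challenger from $A$ than for one from $B$.

A challenger drawn from $q$ itself wins with probability $1/(k+1)$. Win stability thus says that no workflow would win more than its share. In particular, a win-stable mixture never uses a rank-dominated workflow.

**Theorem 1 (Win rates lose a quarter of the variety cap).**

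*(i) For every instance and every $k$, a win-stable mixture exists. Every such mixture $q$ satisfies*
$$
J_k(q)\ge\max_g\mathbb E\,a_g(X)\qquad\text{and}\qquad J_k(q)\ge J(\mathbf m)-\frac\Delta4-\frac{2\lambda}k\quad\text{for every portfolio }\mathbf m .
$$

*(ii) There is an instance with two workflows in which $A$ rank-dominates $B$, yet for every $k$,*
$$
J(k\mathbf e_B)\ge J(k\mathbf e_A)+\frac\Delta4-\frac\lambda k .
$$

Among methods that never use a rank-dominated workflow, win rates are therefore asymptotically optimal, with worst-case loss $\Delta/4$. Pairwise win rates, Borda counts and top-three rates all prefer $A$ in part (ii). At the initial strengths that AJW estimate on their three datasets, $1.71$, $2.98$ and $7.21$, the limiting loss is $3.3$, $6.7$ and $11.4$ percentage points.

The instance is simple. For $\lambda=9$, half the tasks are hard and half are easy. Workflow $A$ solves exactly the easy ones. Workflow $B$ succeeds with probability $1/16$ on hard tasks and $7/16$ on easy ones. Any number of executions of $A$ has accuracy $1/2$, while many executions of $B$ approach $5/8$.

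## 5. Exact Marginal Values from Ranks

This section shows that the loss in Theorem 1 can be avoided by scoring ranks differently. We first prove that an exact rule exists for a broad class of selectors. We then compute it under Plackett–Luce and show that the extra execution it uses is necessary.

### 5.1 Exact point rules

**Definition 2 (Exact rule).** Let $\psi$ be a real function on $\{0,\dots,k\}$. A point rule is *exact* for $\psi$ if, for every $z\in\{0,1\}^{k+1}$ and with $r=z_1+\dots+z_k$,
$$
\mathbb E[s_N\mid Z=z]=\frac1k\sum_{j=1}^k\bigl\{\psi(r-z_j+z_0)-\psi(r)\bigr\}. \tag{2}
$$

For $\psi=\psi_k$, the right side is the change in true accuracy when the challenger replaces a random incumbent. Because (2) holds for every correctness pattern, it holds in every task population.

**Proposition 1 (Existence and uniqueness).** *Suppose that scores are independent given correctness, with continuous distribution functions $F_0$ for wrong candidates and $F_1$ for correct ones. If $F_1\le F_0$ and $\int(F_0-F_1)\,dF_0>0$, then every $\psi$ has exactly one exact rule.*

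The proposition covers Gaussian as well as Gumbel shocks. Taking $\psi(r)=\mathbf 1\{r\ge1\}$ shows that even changes in oracle coverage can be measured with an imperfect selector. It gives no bound on the size of the points, however, and such a bound is needed for estimation.

### 5.2 Plackett–Luce specialization

Define $\beta_0=1$ and
$$
\beta_x=\frac1{x!}\prod_{j=0}^{x-1}(x+j\theta)\quad(x\ge1),\qquad
w_x=\lambda\,\frac{\beta_x\beta_{k-x}}{\beta_k}+\mathbf 1\{x=k\}\quad(1\le x\le k). \tag{3}
$$

**Theorem 2 (The exact rule).** *For every $k\ge1$ and $\lambda>1$, the exact rule for $\psi_k$ under the Plackett–Luce selector is*
$$
s_0=\frac1\theta\sum_{x=1}^kw_x,\qquad
s_j=-\frac1\theta\sum_{x=1}^k\frac xk\,w_x\,\frac{\binom{k-j}{x-1}}{\binom{k-1}{x-1}}\quad(1\le j\le k). \tag{4}
$$

From now on, $s$ denotes this rule.

**Proposition 2 (Shape and variance).**

*(i) The points sum to zero, and $s_1<s_2<\dots<s_k<0<s_0$.*

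*(ii) We have $\max_j|s_j|=s_0\le\tau\sqrt{3k}$, and $\mathbb E[s_N^2\mid Z=z]\le5\lambda\tau^2$ for every $k$ and $z$.*

*(iii) For fixed $j$ and $\lambda$, as $k\to\infty$, the ratio $s_j/s_0$ tends to the coefficient of $t^j$ in $\sqrt{1-t}=1-\frac t2-\frac{t^2}8-\frac{t^3}{16}-\cdots$.*

Second place is the worst outcome for a challenger, worse than last place when $k\ge2$. To see why this helps, consider a correct challenger. If the incumbents are all correct, it adds nothing, and it is as likely to be second as first. If they are all wrong, it adds a great deal, and it is more likely to be first than second. Subtracting near misses from wins separates the two cases. By part (iii), the proportions in which they are subtracted have a limit that does not depend on selector strength.

**Remark 1 (One selector call per task).** Let $I_x$ indicate that the selector picks the challenger from a set containing it and $x-1$ random incumbents. The proof obtains $s_N$ as the conditional mean, given the ranking, of
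$$
\frac1\theta\sum_{x=1}^k\frac{w_x}{k+1-x}\bigl\{(k+1)I_{k+1}-xI_x\bigr\}.
$$
Sampling one indicator and reweighting it gives an unbiased estimate from a single selector call, at higher variance.

### 5.3 The extra execution is necessary

One might hope to rank only the $k$ executions that are run anyway, and to experiment with their composition across tasks. This is not enough.

**Theorem 3 (Nonidentification with $k$ executions).** *For every $k\ge1$ there are $k+1$ deterministic workflows of equal cost and two task populations with the following properties. Each population has a unique optimal portfolio of size $k$, and the two portfolios differ. The observations of any label-free procedure that runs at most $k$ executions per task have the same distribution in both populations.*

The theorem concerns exact identification. The accuracy gap in its construction is small when $k$ is large.

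## 6. Portfolio Optimization from Rankings

We now use the exact rule to compare entire portfolios and to improve a portfolio during operation. We then remove the assumption that $\lambda$ is known.

### 6.1 Composition and run size

Take $k+1$ executions, of which $R$ are correct, and let $N_i$ be the number ranked above execution $i$. Treating $i$ as the challenger in (2) gives
$$
\mathbb E[s_{N_i}\mid Z]=\frac1k\sum_{l=0}^k\psi_k(R-Z_l)-\frac{k+1}k\,\psi_k(R-Z_i).
$$
The sum is the same for every $i$, so
$$
\frac k{k+1}\,\mathbb E[s_{N_i}-s_{N_j}\mid Z]=\psi_k(R-Z_j)-\psi_k(R-Z_i). \tag{5}
$$
The right side is the gain from keeping execution $i$ in place of execution $j$. Any two portfolios of size $k$ are joined by at most $k$ such swaps.

**Algorithm 1 (Rank-based portfolio design).**

1. Fix a reference workflow $g_0$. On each of $n$ unlabeled tasks, execute every workflow $K$ times and rank the executions.
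2. For each $\mathbf m$ of size $k$, fix a chain of swaps from $k\mathbf e_{g_0}$ to $\mathbf m$, each replacing an execution of $g_0$ by one of another workflow. Compute the statistic in (5) on the $k+1$ executions involved in each swap. Sum along the chain and average over tasks to obtain $\widehat D(\mathbf m)$.
3. On each of $\ell$ labeled tasks, execute $g_0$ a total of $K$ times. Let $\widehat J_k$ be the average of $\psi_k(\text{number correct})$ over all $k$-subsets of these executions and over tasks.
4. Return a maximizer of $\widehat J_{k(\mathbf m)}+\widehat D(\mathbf m)-\gamma\sum_gc_gm_g$, assigning value zero to the empty portfolio.

**Theorem 4 (Label requirements of portfolio design).** *Let $\varepsilon,\delta\in(0,1)$ and*
$$
n\ge384\,\tau^2K^3\varepsilon^{-2}\{K\log(M+1)+\log(4/\delta)\}.
$$

*(i) With probability at least $1-\delta$, for every $1\le k\le K$, any maximizer of $\widehat D(\mathbf m)-\gamma\sum_gc_gm_g$ among portfolios of size $k$ is within $\varepsilon$ of the best net value at that size. This uses no labels.*

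*(ii) If $\ell\ge8\varepsilon^{-2}\log(4/\delta)$, then with probability at least $1-\delta$, Algorithm 1 returns a portfolio within $\varepsilon$ of the best net value over all sizes.*

*(iii) Let $\varepsilon\le1/(20\tau)$. A procedure that labels at most $\ell$ tasks and has the guarantee in (ii) on all instances must have $\ell\ge(20\tau\varepsilon)^{-2}\log(1/(4\delta))$, however many unlabeled tasks it uses. This holds even for $M=1$ and $K=2$.*

For fixed $\lambda$ and small $\varepsilon$ and $\delta$, the label requirement is thus $\Theta(\varepsilon^{-2}\log(1/\delta))$. By comparison, evaluating portfolios on labeled tasks and taking a union bound, as in AJW's final stage, calls for order $\varepsilon^{-2}K\log M$ of them in a large pool.

The reason for part (iii) is that executions of a single workflow are ranked uniformly at random. Rankings cannot show whether its errors persist on a task, in which case repetition is wasted, or vary between executions, in which case repetition helps.

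### 6.2 Online optimization and workflow pricing

Algorithm 1 economizes on labels, but it runs the whole pool and searches over all portfolios. For mixtures there is an efficient alternative. Let $u_g(q)=\mathbb E[s_N]-\gamma c_g$ for a challenger from $g$ facing $k$ incumbents from $q$. We show in Appendix A.8 that, for every mixture $q'$,
$$
\Pi_k(q')-\Pi_k(q)\le k\sum_g(q'_g-q_g)\,u_g(q)\le k\Bigl\{\max_gu_g(q)+\gamma\sum_gc_gq_g\Bigr\}. \tag{6}
$$
Thus $u_g(q)$ is a label-free counterpart of AJW's pricing score. A newly generated workflow can be priced by entering it as a challenger, and the largest score bounds the remaining optimality gap.

This suggests exponential weights with importance sampling (Auer et al. 2002). Start with equal weights, and let $q_t$ be proportional to the weights at task $t$. Serve the task with $k$ executions drawn from $q_t$. Run one challenger from a uniformly chosen workflow $g_t$, and multiply that workflow's weight by $\exp\{\eta M(s_N-\gamma c_{g_t})\}$.

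**Theorem 5 (Label-free online guarantee).** *Suppose $M\ge2$, $\gamma c_g\le1$ for all $g$, and $T\ge kM\log M$. With $\eta=(4\tau)^{-1}\sqrt{\log M/(\lambda MT)}$,*
$$
\max_q\Pi_k(q)-\frac1T\sum_{t=1}^T\mathbb E\,\Pi_k(q_t)\le8k\tau\sqrt{\frac{\lambda M\log M}T}.
$$

The bound does not charge for the challenger or its ranking, which are measurement costs. AJW round their fixed-size linear program by sampling $k$ slots from a mixture, so the benchmark is at least the expected value of that rounded portfolio.

### 6.3 Calibration without labels

Execute two workflows $A$ and $B$ twice each on the same task. For $i=1,2$, let $D_i=1$ if $A_i$ outranks $B_i$, and $D_i=-1$ otherwise. Define
$$
\alpha_1=\mathbb E[D_1D_2],\qquad
\alpha_2=\mathbb P(A_1\text{ outranks }B_1\text{ and }B_2)+\mathbb P(B_1\text{ outranks }A_1\text{ and }A_2)-\tfrac23 .
$$

**Proposition 3 (Identification of selector strength).** *If $a_A(X)\ne a_B(X)$ with positive probability, then $\alpha_2>0$ and*
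$$
\Bigl(\frac{\lambda-1}{\lambda+1}\Bigr)^2=9-\frac{8\alpha_1}{3\alpha_2}.
$$

Sample averages therefore estimate $\lambda$ consistently. The estimate $\widehat D(\mathbf m)$ is a linear combination of rank frequencies whose coefficients are continuous in $\lambda$, so it remains consistent when the estimated strength is substituted. Whenever two workflows differ, the best portfolio of each size is identified with no labels and no prior calibration. The finite-sample bounds in Theorems 4 and 5 are stated for known $\lambda$.

## 7. Numerical Illustration

Table 1 evaluates (4) at $\lambda=3$, close to AJW's estimate for their customer-service routing task.

**Table 1.** Exact points for $\lambda=3$, by the challenger's place.

| Run size $k$ | First | Second | Third | Fourth | Fifth |
|---|---|---|---|---|---|
| 1 | 2.000 | −2.000 | | | |
| 2 | 2.375 | −2.188 | −0.188 | | |
| 3 | 2.686 | −2.343 | −0.229 | −0.114 | |
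| 4 | 2.956 | −2.478 | −0.264 | −0.132 | −0.082 |

For $k=3$ the rule is $(94,-82,-8,-4)/35$, and (2) can be checked by hand. A correct challenger facing three wrong incumbents has place probabilities $(10,6,3,1)/20$. Its expected award is $3/5=\psi_3(1)-\psi_3(0)$. A wrong challenger facing three correct incumbents has place probabilities $(14,18,27,81)/140$. Its expected award is $-1/7=\psi_3(2)-\psi_3(3)$.

## 8. Conclusion

In the Plackett–Luce portfolio model, an imperfect selector's comparisons contain all the information needed to choose the best portfolio of a given size. Win rates discard part of this information, at a limiting worst-case cost of one quarter of the variety cap. One extra execution, scored by a rule that penalizes near misses, recovers it. Labels remain necessary for the run size, in a quantity that does not grow with the pool.

These results assume that selector strength is the same across tasks and workflows. A selector that favors one workflow's style regardless of correctness would bias the estimates. If the distribution of $N$ given correctness is within $\zeta$ of the model in total variation, the expected award moves by at most $2\tau\sqrt{3k}\,\zeta$, by Proposition 2(ii). We have not tested the rule with deployed selectors, and doing so is the natural next step.

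## References

Abdolmaleki M, Jasin S, Wang B (2026) Designing agentic AI workflow portfolios under imperfect selection and compute cost. arXiv:2609.18126.

Alipour H, Goyal M (2026) Utilitarian distortion under probabilistic voting. arXiv:2602.11152.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Bell RM, Cover TM (1980) Competitive optimality of logarithmic investment. *Math. Oper. Res.* 5(2):161–166.

Cai Y, Zheng W (2026) Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777.

Dawid AP, Skene AM (1979) Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.* 28(1):20–28.

Gessel IM (2016) Lagrange inversion. *J. Combin. Theory Ser. A* 144:212–249.

Gölz P, Haghtalab N, Yang K (2025) Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.

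Halmos PR (1946) The theory of unbiased estimation. *Ann. Math. Statist.* 17(1):34–43.

Jaffe A, Nadler B, Kluger Y (2015) Estimating the accuracies of multiple classifiers without labeled data. *Proc. AISTATS*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Lee J, Ma V, Zhao S, Nair Y, Spector A, Cohen R, Candès EJ (2026) FUSE: Ensembling verifiers with zero labeled data. arXiv:2604.18547.

Marden JR, Wierman A (2013) Distributed welfare games. *Oper. Res.* 61(1):155–168.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3):1269–1283.

Natarajan N, Dhillon IS, Ravikumar P, Tewari A (2013) Learning with noisy labels. *Adv. Neural Inform. Processing Systems* 26.

Neoh TY, Teh N, Chooi JQ, Goldberg PW, Tambe M (2026) Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588.

Parmas P, Kim Y, Matsutani K, Takashiro S, Nishimori S, Kojima T, Iwasawa Y, Matsuo Y (2026) OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096.

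Raghavan M (2024) Competition and diversity in generative AI. arXiv:2412.08610.

Shah S, Li Y (2026) Holdout best-of-$N$: Unbiased evaluation and its cost. arXiv:2610.08719.

Walder C, Karkhanis D (2025) Pass@K policy optimization: Solving harder reinforcement learning problems. arXiv:2505.15201.

Xu M, Tan X, Wu J, Zhou D (2026) A judge-aware ranking framework for evaluating large language models without ground truth. arXiv:2601.21817.

## Appendix A. Proofs

### A.1 Preliminaries

Let $P_x(a,p)$ be the probability that a candidate, correct with probability $a$, outranks $x-1$ others that are independently correct with probability $p$. For score distributions as in Proposition 1, define
$$
H_x(p)=xP_x(0,p)=x\int\{F_0-p(F_0-F_1)\}^{x-1}\,dF_0,\qquad G_x(p)=\frac{1-H_x(p)}p .
$$
Since $H_x(0)=1$, both are polynomials. The function $P_x$ is affine in $a$, and $P_x(p,p)=1/x$ by symmetry. Hence
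$$
xP_x(a,p)=1+(a-p)\,G_x(p). \tag{A1}
$$

For the Plackett–Luce selector, replace each score $S$ by $U=\exp(-e^{-S})$. This preserves order and gives $F_0(u)=u$ and $F_1(u)=u^\lambda$ on $[0,1]$. Write $\omega(u)=u-u^\lambda$. The binomial theorem and the beta integral $\int_0^1u^{x-1}(1-u^\theta)^i\,du=i!\,\theta^i/\prod_{j=0}^i(x+j\theta)$ give
$$
H_x(p)=\sum_{i\ge0}\rho_i(x)(-\theta p)^i,\qquad \rho_i(x)=\prod_{j=1}^i\frac{x-j}{x+j\theta}. \tag{A2}
$$
Here $\rho_0(x)=1$, and $\rho_i(x)=0$ for $i\ge x$. Finally, symmetry and Jensen's inequality give
$$
\Psi_k(p)=kp\,\mathbb E\frac{\lambda}{\lambda+\sum_{j=2}^k(1+\theta Z_j)}
\ge\frac{\lambda kp}{\lambda+(k-1)(1+\theta p)}\ge\frac k{k+\theta}\,h(p)\ge h(p)-\frac\lambda k. \tag{A3}
$$

### A.2 Proof of Theorem 1

*Part (i).* Write $G=G_{k+1}$ and $p=p_q(X)$. By (A1), win stability means that $\mathbb E[(a_g-p)G(p)]\le0$ for all $g$. This is the first-order condition for maximizing $\mathbb E\int_0^{p_q}G$ over the simplex, so a win-stable mixture exists.

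Let $f(r)=\theta r/(k+1+\theta r)$. By the definition of $H_{k+1}$, we have $pG(p)=\mathbb E f(\mathrm{Bin}(k,p))$ for fixed $p$. The ratio $f(r)/f(k)$ is the curve (1) with $\lambda$ replaced by $1+\theta k/(k+1)\in(1,\lambda)$. It therefore lies between $r/k$ and $\psi_k(r)$. Thus $G(p)\ge f(k)$ and $pG(p)\le f(k)\Psi_k(p)$. For a win-stable $q$,
$$
f(k)\,\mathbb Ea_g\le\mathbb E[a_gG(p)]\le\mathbb E[pG(p)]\le f(k)J_k(q),
$$
which is the first bound.

For the second, put $W=1+\theta p$ and $W_g=1+\theta a_g$, both in $[1,\lambda]$. Given $X$, a challenger from $g$ wins with probability at least
$$
\mathbb E\Bigl[\frac{1+\theta Z_0}{\lambda+\sum_{j=1}^k(1+\theta Z_j)}\Bigm|X\Bigr]\ge\frac{W_g}{\lambda+kW}\ge\frac{W_g}{(k+\lambda)W}.
$$
Fix a nonempty portfolio $\mathbf m$ and let $W^*=\sum_gm_gW_g/k(\mathbf m)$. Win stability gives $\mathbb E[W^*/W]\le(k+\lambda)/(k+1)$. (In the limit, this is the optimality condition for logarithmic investment in Bell and Cover 1980.) By the Cauchy–Schwarz inequality,
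$$
\mathbb E\frac1{W^*}\ge\frac{(\mathbb EW^{-1/2})^2}{\mathbb E[W^*/W]}\ge(\mathbb EW^{-1/2})^2-\frac\theta k .
$$
Now $h(p)=(\lambda/\theta)(1-1/W)$, and concavity of $h$ gives $J(\mathbf m)\le(\lambda/\theta)(1-\mathbb E[1/W^*])$. Therefore
$$
J(\mathbf m)-\mathbb Eh(p)\le\frac\lambda\theta\operatorname{Var}(W^{-1/2})+\frac\lambda k\le\frac\lambda\theta\cdot\frac{(1-\lambda^{-1/2})^2}4+\frac\lambda k=\frac\Delta4+\frac\lambda k .
$$
Combining this with (A3) proves the second bound.

*Part (ii).* Tasks are hard or easy with equal probability. Let $p_0=(1+\sqrt\lambda)^{-2}$ and $p_1=1-\lambda p_0>p_0$. Workflow $A$ has success probabilities $0$ and $1$ on hard and easy tasks, and $B$ has $p_0$ and $p_1$. Then $J(k\mathbf e_A)=1/2$. Substitution gives
$$
h(p_0)=\frac{\sqrt\lambda}{2(\sqrt\lambda+1)},\qquad h(p_1)=1-\frac1{2(\sqrt\lambda+1)} .
$$
These average to $1/2+\Delta/4$, so (A3) gives the accuracy bound.

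For rank dominance, fix the incumbents and $j$, and couple a hard task with an easy one. Each workflow is more accurate on easy tasks, so we may arrange that every incumbent correct on the hard task is correct on the easy one. Give incumbent $i$ an independent uniform variable $V_i$, and let its score on either task be $V_i$ if it is wrong and $V_i^{1/\lambda}$ if it is correct. Its two scores satisfy $U_i^{\rm h}\le U_i^{\rm e}\le(U_i^{\rm h})^{1/\lambda}$. The $(j+1)$st largest scores, $Y^{\rm h}$ and $Y^{\rm e}$, satisfy the same inequalities.

A challenger with success probability $a$ exceeds a score $y$ with probability $1-y+a\omega(y)$. Since $1-p_1=\lambda p_0$,
$$
\mathbb P_A(N\le j)-\mathbb P_B(N\le j)=\frac{p_0}2\,\mathbb E\bigl[\lambda\omega(Y^{\rm e})-\omega(Y^{\rm h})\bigr].
$$
For $y\in(0,1)$, the mean value theorem gives $\omega(y)=(y^{1/\lambda})^\lambda-y^\lambda<\lambda(y^{1/\lambda}-y)=\lambda\omega(y^{1/\lambda})$. Thus the concave function $\lambda\omega$ exceeds $\omega(y)$ at both ends of $[y,y^{1/\lambda}]$, and hence throughout. The expectation is therefore positive. ∎

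### A.3 Proof of Proposition 1

For $1\le x\le k+1$, let $\phi_x(j)=\binom{k-j}{x-1}/\binom k{x-1}$. This is the probability, given $N=j$, that the challenger outranks a uniformly random set of $x-1$ incumbents. Let $\Psi(p)=\mathbb E\psi(\mathrm{Bin}(k,p))$. We claim that if numbers $b_1,\dots,b_{k+1}$ satisfy
$$
\sum_xb_xG_x(p)=\frac{\Psi'(p)}k, \tag{A4}
$$
then the following rule is exact:
$$
s_j=\sum_xb_x\{x\phi_x(j)-1\}. \tag{A5}
$$

Fix $z_0$, and let the incumbents be independently correct with probability $p$. Then $\mathbb E\phi_x(N)=P_x(z_0,p)$, so (A1) and (A4) give $\mathbb Es_N=(z_0-p)\Psi'(p)/k$. With $R'\sim\mathrm{Bin}(k-1,p)$, the right side of (2) has mean
$$
(z_0-p)\,\mathbb E[\psi(R'+1)-\psi(R')]=(z_0-p)\,\Psi'(p)/k
$$
as well. Both sides of (2) depend only on $(z_0,r)$, and the polynomials $p^r(1-p)^{k-r}$ are linearly independent. Equality of the means for all $p$ therefore implies (2).

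The coefficient of $p^{x-1}$ in $H_x$ is $\pm x\int(F_0-F_1)^{x-1}dF_0$, which is nonzero by assumption. Hence $G_2,\dots,G_{k+1}$ have degrees $0,\dots,k-1$. Since $\Psi'$ has degree at most $k-1$, equation (A4) has a solution.

For uniqueness, note that $\phi_x(j)$ is a polynomial in $j$ of degree $x-1$. The difference of two exact rules can thus be written as $\sum_xd_x\phi_x$. Its mean for a wrong challenger is $\sum_xd_xH_x(p)/x$, which must vanish for all $p$. The $H_x$ have distinct degrees, so every $d_x$ is zero. ∎

### A.4 Proof of Theorem 2

We solve (A4) explicitly.

*Step 1: the target.* We show that
$$
(1+\theta p)H_k(p)-1=\frac\theta k\,p\,\Psi_k'(p). \tag{A6}
$$
Each of $k$ candidates is wrong with probability $1-p$, and is then selected with probability $H_k(p)/k$. Hence $\Psi_k=1-(1-p)H_k$. Write $\rho_i=\rho_i(k)$. Both sides of (A6) vanish at $p=0$. For $i\ge1$, by (A2), their coefficients of $p^i$ are $\theta(-\theta)^{i-1}/k$ times the two sides of
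$$
k(\rho_{i-1}-\rho_i)=i(\rho_{i-1}+\theta\rho_i). \tag{A7}
$$
This is a rearrangement of $(k+i\theta)\rho_i=(k-i)\rho_{i-1}$.

*Step 2: generating functions.* We use the following form of Lagrange inversion (Gessel 2016, Theorem 2.1.1). If $y=y(t)$ is the formal power series solving $y=t\varphi(y)$, then for every power series $F$,
$$
[t^x]\,\frac{F(y)}{1-t\varphi'(y)}=[v^x]\,F(v)\varphi(v)^x .
$$
Take $\varphi(v)=(1+\theta v)^{\lambda/\theta}$. Then $\varphi'(y)/\varphi(y)=\lambda/(1+\theta y)$, so $1-t\varphi'(y)=(1-y)/(1+\theta y)$. With $F(v)=v^d/(1+\theta v)$, we obtain for $x\ge d\ge0$
$$
[t^x]\,\frac{y^d}{1-y}=[v^{x-d}]\,(1+\theta v)^{x\lambda/\theta-1}=\frac1{(x-d)!}\prod_{j=d}^{x-1}(x+j\theta).
$$
The right side equals $\beta_x$ for $d=0$ and $\beta_x\rho_i(x)$ for $d=i+1$. Thus
$$
\sum_{x\ge0}\beta_xt^x=\frac1{1-y},\qquad\sum_{x\ge1}\beta_x\rho_i(x)t^x=\frac{y^{i+1}}{1-y}. \tag{A8}
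$$
Summing over $i$ with the weights in (A2) gives
$$
\mathcal H(t):=\sum_{x\ge1}\beta_xH_x(p)\,t^x=\frac y{(1-y)(1+\theta py)} .
$$
Next let $\chi(t)=t/y=1/\varphi(y)$. Since $y'=\varphi(y)(1+\theta y)/(1-y)$, we have $\chi'=-\lambda/(1-y)$. Integrating with $\chi(0)=1$ gives
$$
\chi(t)=1-\lambda\sum_{d\ge0}\frac{\beta_d}{d+1}\,t^{d+1}.
$$

*Step 3: the coefficients.* The formulas for $\mathcal H$ and $\chi$ imply $(\chi+\theta pt)\,\mathcal H=t/(1-y)$. Comparing coefficients of $t^{k+1}$,
$$
\beta_{k+1}H_{k+1}-\lambda\sum_{x=1}^k\frac{\beta_x\beta_{k-x}}{k+1-x}H_x+\theta p\,\beta_kH_k=\beta_k .
$$
Put $\kappa=\beta_{k+1}/\beta_k$ and $\nu_x=w_x/(k+1-x)$. Dividing by $\beta_k$ and using (3) and (A6) gives
$$
\kappa H_{k+1}-\sum_{x=1}^k\nu_xH_x=1-(1+\theta p)H_k=-\frac\theta k\,p\,\Psi_k' .
$$
Setting $p=0$ shows that $\kappa=\sum_x\nu_x$. Substituting $H_x=1-pG_x$ then shows that (A4) holds with $b_{k+1}=\kappa/\theta$ and $b_x=-\nu_x/\theta$ for $x\le k$.

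These coefficients sum to zero, so (A5) becomes
$$
s_j=\frac1\theta\sum_{x=1}^k\nu_x\{(k+1)\phi_{k+1}(j)-x\phi_x(j)\}.
$$
For $j=0$, every $\phi_x(j)$ equals one, which gives $s_0$ in (4). For $j\ge1$ we have $\phi_{k+1}(j)=0$, and the identity $(k+1-x)\binom k{x-1}=k\binom{k-1}{x-1}$ gives $s_j$ in (4). ∎

### A.5 Proof of Proposition 2

*Part (i).* If all candidates are wrong, $N$ is uniform and the right side of (2) is zero. Hence $\sum_js_j=0$. In (4), every $w_x$ is positive. The factor $\binom{k-j}{x-1}$ is nonincreasing in $j$, equals one for $x=1$, and is strictly decreasing for $x=2$. This gives the ordering, and with it $|s_j|\le s_0$.

*Part (ii).* By (A8), $\sum_{x=1}^k\beta_x\beta_{k-x}=[t^k]\,y/(1-y)^2=\beta_k\sum_{i\ge0}\rho_i$, where again $\rho_i=\rho_i(k)$. Therefore $\theta s_0=1+\lambda+\lambda\sum_{i\ge1}\rho_i$.

The $\rho_i$ decrease from one to zero, so (A7) gives $\lambda i\rho_i\le k(\rho_{i-1}-\rho_i)$. Summing yields $\sum_ii\rho_i\le k/\lambda$, and so
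$$
\Bigl(\sum_{i\ge1}\rho_i\Bigr)^2\le2\sum_{i\ge1}\rho_i\sum_{l=1}^i\rho_l\le2\sum_{i\ge1}i\rho_i\le\frac{2k}\lambda .
$$
Using $2\sqrt\lambda\le\lambda+1$ and then the Cauchy–Schwarz inequality,
$$
s_0\le\tau\bigl(1+\sqrt{k/2}\bigr)\le\tau\sqrt{3(k+1)/2}\le\tau\sqrt{3k}.
$$

Now condition on $Z=z$. We have $\mathbb P(N=0)\le\lambda/(k+\lambda)$. We also have $\mathbb Es_N\ge-1/k$, because the right side of (2) is either nonnegative or equal to $-(r/k)\{\psi_k(r)-\psi_k(r-1)\}$, which is at least $-\psi_k(r)/k$ by concavity. Since only $s_0$ is positive,
$$
\mathbb Es_N^2\le s_0\,\mathbb E|s_N|=s_0\{2s_0\mathbb P(N=0)-\mathbb Es_N\}\le3\lambda\tau^2+\sqrt3\,\tau\le5\lambda\tau^2 .
$$

*Part (iii).* For $x\ge1$ we have $\beta_x=\theta^x\Gamma(x\lambda/\theta)/\{x!\,\Gamma(x/\theta)\}$. By Stirling's formula, $\beta_x=CL^x\tilde\beta_x$ with constants $C,L>0$ and $\tilde\beta_x\sim x^{-1/2}$. Thus $w_x$ is proportional to $\tilde\beta_x\tilde\beta_{k-x}$, apart from an added term at $x=k$ that is $O(k^{-1/2})$ on this scale.

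In $\sum_x\tilde\beta_x\tilde\beta_{k-x}$, the terms with $x/k$ within $\xi$ of an endpoint contribute $O(\sqrt\xi)+o(1)$. The others are asymptotically a Riemann sum for $\{u(1-u)\}^{-1/2}$. The probability measure with mass proportional to $w_x$ at $x/k$ therefore converges weakly to the arcsine law.

For fixed $j\ge1$, uniformly in $u=x/k$,
$$
\frac{\binom{k-j}{x-1}}{\binom{k-1}{x-1}}=\frac{\binom{k-x}{j-1}}{\binom{k-1}{j-1}}=(1-u)^{j-1}+O(1/k).
$$
Hence (4) gives
$$
\frac{s_j}{s_0}\to-\frac1\pi\int_0^1u^{1/2}(1-u)^{j-3/2}\,du=-\frac{\Gamma(j-1/2)}{2\sqrt\pi\,j!}=[t^j]\sqrt{1-t}.\qquad∎
$$

### A.6 Proof of Theorem 3

A task is described by its correctness vector $\mathbf a\in\{0,1\}^{k+1}$. For $\mathcal S=\{1,\dots,k\}$ or $\mathcal S=\{2,\dots,k+1\}$, let $\mathbf a$ be uniform subject to $\sum_{g\in\mathcal S}a_g$ being odd. Any set of coordinates that does not contain $\mathcal S$ then consists of independent fair bits.

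*Observations.* Given correctness indicators $z_1,\dots,z_n$, the probability that $n$ executions are ranked in the order $1,\dots,n$ is
$$
\int_{1>u_1>\dots>u_n>0}\ \prod_{j=1}^n\{1-z_j\omega'(u_j)\}\,du .
$$
This is multilinear in $z$. By symmetry, the coefficient of $z_1\cdots z_n$ is $(-1)^n(\int_0^1\omega')^n/n!=0$. For $n\le k$, the probability of any ranking is therefore a polynomial of degree at most $k-1$ in $\mathbf a$, and it has the same mean in both populations.

Fix the random seed of a procedure, and let it see the full order on a task after each execution. The probability of any transcript it can produce is a product of such means, one for each task. The observations thus have the same distribution in both populations.

*Optimal portfolios.* From (1), $\psi_k(r)=(\lambda/\theta)\{1-k\int_0^1u^{k-1+\theta r}du\}$. The portfolio that runs each workflow in $\mathcal S$ once therefore has accuracy
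$$
2^{-k}\sum_r\binom kr\{1-(-1)^r\}\psi_k(r)=\Psi_k(\tfrac12)+\frac{\lambda k}{2^k\theta}\int_0^1u^{k-1}(1-u^\theta)^k\,du>\Psi_k(\tfrac12).
$$
Every other portfolio of size $k$ omits a member of $\mathcal S$. Its correct count is distributed as $\sum_{i=1}^km_i\xi_i$, where the $\xi_i$ are independent fair bits and the $m_i\ge0$ sum to $k$. The $k$ cyclic shifts of $(m_i)$ give identically distributed counts whose average is $\sum_i\xi_i$. Concavity of $h$ then bounds the accuracy by $\Psi_k(1/2)$. ∎

### A.7 Proof of Theorem 4

*Parts (i) and (ii).* By (5), $\widehat D(\mathbf m)$ is unbiased for $J(\mathbf m)-J(k\mathbf e_{g_0})$, where $k=k(\mathbf m)$. By Proposition 2(ii), each task contributes at most $2ks_0\le\tau\sqrt{12K^3}$ in absolute value. There are at most $(M+1)^K$ portfolios. By Hoeffding's inequality, some $\widehat D(\mathbf m)$ errs by more than $\varepsilon/4$ with probability at most
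$$
2(M+1)^K\exp\{-n\varepsilon^2/(384\tau^2K^3)\}\le\delta/2 .
$$
The term $J(k\mathbf e_{g_0})$ is common to all portfolios of size $k$, so part (i) follows.

On a labeled task, let $R$ be the number of correct executions among the $K$. The average over $k$-subsets is a nondecreasing function $f_k(R)$ with $f_k(0)=0$, $f_k(K)=1$ and mean $J(k\mathbf e_{g_0})$. It is thus a convex combination of the indicators $\mathbf 1\{R\ge r\}$. The error of every $\widehat J_k$ is consequently at most the uniform error of the empirical distribution function of $R$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), this error exceeds $\varepsilon/4$ with probability at most $2e^{-2\ell(\varepsilon/4)^2}\le\delta/2$. Outside the two failure events, every net value is estimated within $\varepsilon/2$, which proves part (ii).

*Part (iii).* Take one workflow, $K=2$ and $\gamma c=1/(8\tau)$. Let $a(X)=1/2$ with probability $\mu$, and $a(X)=1$ otherwise. One execution has net value at least $3/8>\varepsilon$. Since $\Psi_2(1/2)=1/2+1/(4\tau)$, a second execution changes the net value by $(\mu-1/2)/(4\tau)$.

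Let $\mu=1/2\pm d$ with $d=5\tau\varepsilon\le1/4$. The change is then $\pm5\varepsilon/4$, so an $\varepsilon$-optimal portfolio determines the sign.

Given $X$, the executions are independent and identically distributed, so their order is uniform and independent of $a(X)$. Reveal $a(X)$ whenever a task is labeled. Given this value, all other observations on that task have the same distribution under both signs. By the chain rule, the Kullback–Leibler divergence between the two transcript distributions satisfies
$$
\mathrm{KL}\le\ell\cdot2d\log\frac{1+2d}{1-2d}\le16\ell d^2 .
$$
The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Hence $4\delta\ge e^{-16\ell d^2}$, which is the claim. ∎

### A.8 Proof of Inequality (6) and Theorem 5

Since $\psi_k$ has nonpositive second differences, $\Psi_k$ is concave, and so is $\Pi_k$. The calculation in A.3 gives
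$$
k\,u_g(q)=\mathbb E[(a_g-p_q)\Psi_k'(p_q)]-\gamma kc_g .
$$
This differs from $\partial\Pi_k/\partial q_g$ by a term that does not depend on $g$. Concavity gives the first inequality in (6). The second follows from $\sum_gq_gu_g(q)=-\gamma\sum_gc_gq_g$.

Let $\hat u_{t,g}=M(s_N-\gamma c_g)\mathbf 1\{g_t=g\}$ and $\sigma=4\tau\sqrt\lambda$. Given the past, $\hat u_{t,g}$ has mean $u_g(q_t)$. By Proposition 2(ii), its second moment is at most $M(\tau\sqrt{5\lambda}+1)^2\le M\sigma^2$. Moreover,
$$
\eta\hat u_{t,g}\le\eta Ms_0\le\sqrt{kM\log M/T}\le1 .
$$

Since $e^x\le1+x+x^2$ for $x\le1$, the logarithm of the total weight grows at step $t$ by at most $\sum_gq_{t,g}(\eta\hat u_{t,g}+\eta^2\hat u_{t,g}^2)$. With unit initial weights, it starts at $\log M$ and ends at no less than $\eta\sum_t\hat u_{t,g}$ for each $g$. Averaging over $g$ with any fixed mixture $q'$ and taking expectations,
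$$
\sum_{t=1}^T\mathbb E\sum_g(q'_g-q_{t,g})\,u_g(q_t)\le\frac{\log M}\eta+\eta TM\sigma^2=2\sigma\sqrt{TM\log M}.
$$
Multiplying by $k/T$ and applying (6) proves the theorem. ∎

### A.9 Proof of Proposition 3

Write $a=a_A(X)$, $b=a_B(X)$ and $v=\mathbb E(a-b)^2>0$. By (A2), $G_2=1/\tau$, so (A1) gives $\mathbb E[D_i\mid X]=(a-b)/\tau$. The two comparisons use different executions and are independent given $X$. Hence $\alpha_1=v/\tau^2$.

By (A2) again, $G_3$ is affine with slope $-\theta^2\rho_2(3)=-2\theta^2/\{(\lambda+2)(2\lambda+1)\}$. Therefore
$$
\alpha_2=\frac13\,\mathbb E\bigl[(a-b)\{G_3(b)-G_3(a)\}\bigr]=\frac{2\theta^2v}{3(\lambda+2)(2\lambda+1)}>0 .
$$
The unknown $v$ cancels in the ratio, leaving
$$
\frac{8\alpha_1}{3\alpha_2}=\frac{4(\lambda+2)(2\lambda+1)}{(\lambda+1)^2}=9-\Bigl(\frac{\lambda-1}{\lambda+1}\Bigr)^2.\qquad∎
$$
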